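# The Information Lost by Embedding a Random Dot Product Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference on a random dot product graph usually starts by replacing the graph with an embedding. We determine the cost of this replacement. The latent positions have fixed dimension and are i.i.d. from a density with finite Fisher information, with inner products bounded away from 0 and 1. The average degree, of order $n\rho_n$, is at least a large power of $\log n$. An embedding may be any statistic that uses a vanishing fraction of the bits needed to store the graph.

We show that every embedding loses at least $(\kappa+o(1))/\rho_n$ nats of information about the latent positions, for an explicit constant $\kappa$. The one-step estimator of Xie and Xu attains this bound once each vertex also keeps its score and observed information. For dense graphs, the same embedding asymptotically minimizes the largest increase in Bayes risk over all tasks with loss in $[0,1]$, and the minimum tends to $2\Phi(\sqrt\kappa/2)-1\in(0,1)$. Nevertheless, every task that can be solved with vanishing risk from a dense graph can be so solved from the one-step estimator alone. For sparse graphs of latent dimension at least two, there is a task whose risk tends to 0 given the graph and to 1 given any embedding.

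*Keywords:* Asymptotic sufficiency; Le Cam deficiency; Mutual information; One-step estimator; Subsequent inference.

## 1 Introduction

In a random dot product graph (Young and Scheinerman, 2007), each vertex has a latent position in $\mathbb R^d$, and edge probabilities are proportional to inner products. Most methodology for this model has two stages. The graph is first turned into one short vector per vertex. Clustering, classification or testing is then carried out on those vectors (Athreya et al., 2018).

The first stage is well understood as an estimation problem. The rows of the adjacency spectral embedding (ASE) are asymptotically normal (Athreya et al., 2016). Xie and Xu (2023) showed that their covariance is in general not optimal, and that one Fisher scoring step attains the covariance of an oracle that knows all the other positions. Xie (2024) and Wu and Xie (2022) extended this local efficiency to much sparser graphs, and Li et al. (2023) treated maximum likelihood in related models. For the second stage, particular embeddings have been compared on particular tasks, notably through Chernoff information (Tang and Priebe, 2018; Cape et al., 2019).

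Xie and Xu were motivated by the observation that spectral methods neglect information in the Bernoulli likelihood. Local efficiency does not say whether their procedure recovers all of it. For a regular model of fixed dimension, an efficient estimator is asymptotically sufficient, and logarithmically many bits are enough (Hayashi and Tan, 2018). Here the squared number of parameters is at least of the order of the number of edges, and that theory does not apply. We therefore ask how much of the graph an embedding can keep, which embedding keeps the most, and what the loss costs the second stage.

We answer these questions for i.i.d. latent positions with a regular density and at least polylogarithmic degrees (conditions (A1) and (A2) below). The answers involve one constant $\kappa$, which is positive unless $d=1$ and the graph is sparse.

1. Among all statistics that compress the graph by a diverging factor, the least possible information loss is $(\kappa+o(1))/\rho_n$. An augmented one-step estimator attains it. In a dense graph, the loss for all $nd$ parameters together is thus a constant.
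2. In a dense graph, the least possible worst-case increase in Bayes risk tends to $2\Phi(\sqrt\kappa/2)-1$, and the same embedding attains it. In a sparse graph with $d\ge2$, the worst-case increase tends to 1 for every embedding.
3. In a dense graph, the one-step estimator alone preserves every task that can be solved with vanishing risk.

The constant $\kappa$ is a pairwise analogue of the curvature in the Fisher–Rao theory of information loss (Efron, 1975), and the worst-case criterion is a Bayesian form of the deficiency of Le Cam (1964). Davison and Austern (2023) and Chuang and Chaintreau (2025) study a different loss, in which a training algorithm sends distinct models to the same limit. Our proofs draw on Laplace approximations with a cubic correction (Durante et al., 2024; Katsevich, 2023) and on their analysis by logarithmic Sobolev inequalities (Kasprzak et al., 2022). We need these ideas in a regime where the correction does not vanish. To our knowledge, no bound valid for all embeddings was previously known for either criterion.

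Section 2 introduces the model and $\kappa$. Section 3 treats information loss, Section 4 treats subsequent inference, and Section 5 discusses limitations. Proofs are in the Appendix.

**Notations.** We identify an $n\times d$ matrix $h$ with a vector in $\mathbb R^{nd}$. Its rows are $h_i$, its Euclidean norm is $|h|$, and $\|h\|_{2\to\infty}=\max_i|h_i|$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. A symmetric matrix is split spectrally as $M=M_+-M_-$ with $M_\pm\succeq0$, and $\operatorname{bdiag}M$ keeps its $d\times d$ diagonal blocks. We write $\Phi$ for the standard normal distribution function, $\mathcal W_p$ for Wasserstein distance, and $\mathrm{TV}\in[0,1]$ for total variation. Constants in $\lesssim$ do not depend on $n$.

## 2 Preliminaries

### 2.1 Background on random dot product graphs

Let the rows $x_1,\dots,x_n$ of $X$ be i.i.d. from a distribution $F$ on $\mathbb R^d$, with $d$ fixed. Let $P(X)$ be $\rho_nXX^{\mathrm T}$ with its diagonal set to zero. We write $A\sim\mathrm{RDPG}(X)$ if $A$ is symmetric and its entries $A_{ij}$, $i\le j$, are independent Bernoulli variables with means $P_{ij}(X)$. We assume throughout:

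- **(A1)** $F$ has a density $f$ with finite Fisher information, that is, $\sqrt f\in H^1(\mathbb R^d)$. For some $\delta>0$, all $x,y$ in its support satisfy $\delta\le x^{\mathrm T}y\le1-\delta$.
- **(A2)** The known sparsity factor satisfies $\rho_n\equiv1$ (dense regime) or $\rho_n\to0$ (sparse regime). Moreover $n\rho_n\ge(\log n)^{C_0}$ for a sufficiently large absolute constant $C_0$. We put $\rho=\lim\rho_n$.

One real number can encode a whole graph, so we measure the size of an embedding in bits. The entropy of $A$ has order $n^2\rho_n\log(e/\rho_n)$.

**Definition 1 (Embedding).** An *embedding* is a sequence of statistics $T=T_n(A)$ taking at most $\exp\{o(n^2\rho_n\log(e/\rho_n))\}$ values. Its *information loss* is
$$\operatorname{Loss}(T)=I(X;A)-I(X;T),$$
where $I$ is mutual information.

This covers every method that gives each vertex $o(n\rho_n/\log n)$ coordinates of $O(\log n)$ bits each. The method may use $F$ and unlimited computation.

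### 2.2 Motivation: the information carried by pairs of vertices

Put $\theta(x,y)=\operatorname{logit}(\rho_nx^{\mathrm T}y)$, and let subscripts 1 and 2 denote derivatives in $x$ and $y$. The log-likelihood at a configuration $Y$ is
$$\ell(Y)=\sum_{i<j}\{A_{ij}\theta(y_i,y_j)+\log(1-\rho_ny_i^{\mathrm T}y_j)\}.$$
Its gradient $s=s(A,Y)$ has rows $s_i=\sum_{j\ne i}\{A_{ij}-P_{ij}(Y)\}\theta_1(y_i,y_j)$. With $t_{ij}=y_i^{\mathrm T}y_j$, the Fisher information $H$ and its block diagonal part $B$ are given by
$$\langle h,Hh\rangle=\rho_n\sum_{i<j}\frac{(h_i^{\mathrm T}y_j+y_i^{\mathrm T}h_j)^2}{t_{ij}(1-\rho_nt_{ij})},\qquad B_i=\rho_n\sum_{j\neq i}\frac{y_jy_j^{\mathrm T}}{t_{ij}(1-\rho_nt_{ij})}.$$
The Hessian of $\ell$ is $-H+D+W$, where $D$ is block diagonal, $W$ has zero diagonal blocks, and
$$D_i=\sum_{j\ne i}\{A_{ij}-P_{ij}(Y)\}\theta_{11}(y_i,y_j),\qquad W_{ij}=\{A_{ij}-P_{ij}(Y)\}\theta_{12}(y_i,y_j).$$
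We standardize matrices by $\bar M=B^{-1/2}MB^{-1/2}$.

Given $Y$, the quantities $s$ and $D$ take a bounded number of coordinates per vertex, whereas $W$ involves every pair. Near the truth $\bar W$ has vanishing spectral norm, so local efficiency does not see it. Its squared Frobenius norm, however, is $(4\kappa+o(1))/\rho_n$. Here, with $t=x^{\mathrm T}y$,
$$\kappa=\frac14\iint t(1-\rho t)\,\big\|G(x)^{-1/2}\Theta(x,y)G(y)^{-1/2}\big\|_F^2\,F(dx)F(dy),\tag{2.1}$$
$$G(x)=\int\frac{yy^{\mathrm T}}{t(1-\rho t)}F(dy),\qquad\Theta(x,y)=\frac{\mathrm{Id}}{t(1-\rho t)}-\frac{(1-2\rho t)\,yx^{\mathrm T}}{t^2(1-\rho t)^2}.$$
The matrix $G(x)^{-1}$ is the efficient covariance of Xie and Xu (2023). For $d\ge2$ the matrix $\Theta$ never vanishes, and for $d=1$ it equals $\rho/(1-\rho t)^2$. Hence $\kappa>0$ unless $d=1$ and $\rho=0$.

## 3 An Optimal Embedding via the One-step Procedure

The preceding discussion suggests storing everything except $W$.

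> **Algorithm 1 (Augmented one-step embedding).**
>
> 1. Compute the ASE $\check X=\rho_n^{-1/2}\hat U|\hat\Lambda|^{1/2}$ from the $d$ eigenvalues of $A$ of largest modulus and their eigenvectors.
> 2. Compute $Y=\check X+B(\check X)^{-1}s(A,\check X)$ and round its entries to multiples of $n^{-2}$.
> 3. At $Y$, compute each vertex's score $s_i$ and observed information $B_i-D_i$, rounded in the same way.
> 4. Output $T^*=(y_i,\ s_i,\ B_i-D_i)_{i\le n}$.
>
> If a step is undefined or an entry exceeds $n^2$ in modulus, set $Y$ and $T^*$ to a null symbol.

Up to scaling and rounding, $Y$ is the one-step estimator of Xie and Xu (2023). Their version includes the terms $j=i$, which affects none of our results. The embedding $T^*$ has $2d+d(d+1)/2$ coordinates per vertex, uses $O(n\log n)$ bits, and does not depend on $F$.

**Theorem 1.** *Assume (A1) and (A2).*

1. *Every embedding $T$ satisfies $\liminf\rho_n\operatorname{Loss}(T)\ge\kappa$.*
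2. *The augmented one-step embedding satisfies $\rho_n\operatorname{Loss}(T^*)\to\kappa$.*
3. *The one-step estimator alone satisfies $\operatorname{Loss}(Y)=O(1/\rho_n)$.*

In a dense graph, therefore, $O(n\log n)$ bits keep all but $\kappa+o(1)$ nats. No statistic with $o(n^2)$ bits recovers a fixed fraction of the remainder.

**Proof sketch for Theorem 1.** In local coordinates $h$ around $Y$, the posterior is close to a law $\nu$ determined by $T^*$, tilted by $\exp\{\langle h,Wh\rangle/2\}$. The tilt contributes relative entropy $\|\bar W\|_F^2/4$. Two graphs drawn independently given the same embedding have nearly orthogonal matrices $\bar W$. Averaging over such graphs therefore erases the tilt.

## 4 Application to Subsequent Inference

A *task* consists of a finite set of actions and a measurable loss, with values in $[0,1]$, that depends on $X$ and the action. It may vary with $n$. Let $\operatorname{Risk}(T)$ be its Bayes risk when only $T$ is observed.

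**Definition 2 (Regret).** $\operatorname{Reg}(T)=\sup\{\operatorname{Risk}(T)-\operatorname{Risk}(A)\}$, where the supremum is over all tasks.

**Theorem 2.** *Assume (A1) and (A2).*

1. *In the dense regime, every embedding $T$ satisfies*
$$\liminf\operatorname{Reg}(T)\ \ge\ 2\Phi(\sqrt\kappa/2)-1\ =\ \lim\operatorname{Reg}(T^*).$$
2. *In the sparse regime with $d\ge2$, there is a sequence of tasks for which $\operatorname{Risk}(A)\to0$ and $\operatorname{Risk}(T)\to1$ for every embedding $T$.*

The failure in part 2 cannot occur in the dense regime.

**Theorem 3.** *Assume (A1) and $\rho_n\equiv1$. For every sequence of tasks, $\operatorname{Risk}(A)\to0$ implies $\operatorname{Risk}(Y)\to0$.*

**Proof sketch for Theorem 2.** Compared with $\nu$, the posterior is wider in the positive directions of $\bar W$ and narrower in the negative ones. A user of the embedding can imitate extra width by adding noise, but cannot imitate extra precision. This asymmetry is familiar from the comparison of Gaussian shift experiments (Torgersen, 1991). Thus only $\bar W_-$ counts, and it carries half of $\|\bar W\|_F^2$. The lower bound uses confidence regions built from $\bar W_-$. The upper bound realizes the added noise through a coupling of two graphs.

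**Remark 1.** Suppose instead that the latent positions are unknown constants in the support of $F$. The Le Cam deficiency of $T$ relative to $A$ is at least $\operatorname{Reg}(T)$. Hence no embedding is asymptotically sufficient when $\kappa>0$.

**Remark 2.** Wu and Xie (2022) note that the shape of the exact posterior had not been characterized. When the positions are drawn from the prior and the graph is dense, Lemma 5 identifies it in total variation. By Theorem 2, it is not asymptotic to any law determined by an embedding, such as a product of vertexwise normal laws computed from $T^*$.

**Example.** For $d=1$ and $\rho_n\equiv1$,
$$\kappa=\frac14\iint\frac{xy\,F(dx)F(dy)}{(1-xy)^3G(x)G(y)}.$$
As $F$ concentrates near $\sqrt p$, this tends to $p/\{4(1-p)\}$. For $p=1/2$ the optimal loss is then about $0.25$ nats and the optimal regret about $0.197$. For $p=0.8$ they are about $1$ nat and $0.383$.

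## 5 Discussion

The results separate three properties of an embedding: local efficiency, preservation of solvable tasks, and sufficiency. Under our conditions, the one-step estimator has the first two in dense graphs, and no embedding has the third. In sparse graphs with $d\ge2$, no embedding has even the second.

The tasks used for the lower bounds concern all vertices jointly. They do not show that an embedding hurts a task about one vertex. The lower bounds also use the density of $F$, and do not cover block models.

We have determined only the order of the loss of the unaugmented one-step estimator when $\kappa>0$, and we have not determined the loss of the ASE. Degrees below the range (A2), and the regret for sparse graphs with $d=1$, are also not treated.

## Appendix A. Technical Lemmas for the One-step Procedure

### A.1 Conventions and tools

Put
$$a=n\rho_n,\qquad m=1/\rho_n=n/a,\qquad r=a^{-0.49},\qquad r_0=r/\log n,\qquad E=A-P(X).$$
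Given $XX^{\mathrm T}$, the graph is independent of $X$. We may therefore replace $X$ by $XX^{\mathrm T}$ in mutual informations and, after averaging the loss, in tasks. Let $\mu_A$ be the posterior of $XX^{\mathrm T}$. We use four published results.

**(T1)** With probability $1-O(n^{-10})$, we have $\|E\|\lesssim\sqrt a$ (Lei and Rinaldo, 2015, Theorem 5.2; this holds conditionally on $X$). With the same probability, $\min_R\|\check XR-X\|_{2\to\infty}\lesssim(\log n)^c/\sqrt a$ for an absolute constant $c$ (Rubin-Delanchy et al., 2022). Here and below $R$ denotes an orthogonal matrix. We take $C_0$ so large that the last bound, and $\sqrt{(\log n)/a}$, are $o(r_0)$.

**(T2)** If $Q$ has density $e^{-V}$ with $\nabla^2V\succeq\alpha\,\mathrm{Id}$, then
$$\frac\alpha2\mathcal W_2^2(\mu,Q)\le\mathrm{KL}(\mu\|Q)\le\frac1{2\alpha}\mathbb E_\mu\Big|\nabla\log\frac{d\mu}{dQ}\Big|^2.$$
Under $Q$, 1-Lipschitz functions are sub-Gaussian with variance proxy $1/\alpha$ (Bakry et al., 2014).

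**(T3)** If $\|\nabla^2V-\mathrm{Id}\|\le\eta\le1/2$, the Brenier map $\Psi$ from the standard Gaussian to $Q$ is a bijection, and $\Psi-\mathrm{id}$ and $\Psi^{-1}-\mathrm{id}$ are $O(\eta)$-Lipschitz. Indeed, the theorem of Caffarelli (2000), applied in both directions, places the symmetric Jacobian between $(1+\eta)^{-1/2}\mathrm{Id}$ and $(1-\eta)^{-1/2}\mathrm{Id}$. See also Chewi and Pooladian (2023).

**(T4)** The entropy inequality states that $\mathbb E_\mu g\le\mathrm{KL}(\mu\|Q)+\log\mathbb E_Qe^g$. In particular, $\mu(\mathcal C)\le\{\mathrm{KL}(\mu\|Q)+\log2\}/\log\{1/Q(\mathcal C)\}$.

Call $Y$ *admissible* if all $y_i^{\mathrm T}y_j$ lie in $[\delta/2,1-\delta/2]$ and $Y^{\mathrm T}Y\succeq\frac n2\lambda_{\min}(\int xx^{\mathrm T}dF)\,\mathrm{Id}$. The kernels $k(x,y)$ occurring below are smooth near this range, uniformly in $n$. Extending them periodically and expanding in absolutely summable Fourier series gives
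$$\|(M_{ij}k(y_i,y_j))_{ij}\|\lesssim\|M\|,\qquad\|(k(y_i,y_j))_{ij}\|_*\lesssim n.\tag{A.1}$$

Let $S_Y=\{h:Y^{\mathrm T}h\text{ is symmetric}\}$, with orthogonal projection $\operatorname{pr}$. Its orthogonal complement consists of the infinitesimal rotations of $Y$. Thus $s\in S_Y$, and $H$ vanishes on $S_Y^\perp$. For $h\in S_Y$,
$$\|hY^{\mathrm T}+Yh^{\mathrm T}\|_F^2=2\|hY^{\mathrm T}\|_F^2+2\|Y^{\mathrm T}h\|_F^2\asymp n|h|^2.\tag{A.2}$$
Hence $H\asymp a$ on $S_Y$. Also $B\asymp a$. Put $K=H-B$, and let $H^\dagger$ be the pseudoinverse. From (A.1) and $BH^\dagger=\operatorname{pr}-KH^\dagger$,
$$\|K\|_*\lesssim a,\qquad\|H^\dagger-B^{-1}\|_*\lesssim1/a.\tag{A.3}$$

When $Y^{\mathrm T}X$ is invertible, its polar decomposition gives a unique representation $X=(Y+h)R$ with $Y^{\mathrm T}(Y+h)$ symmetric positive definite. We use $h=h_Y(X)\in S_Y$ as the coordinate of $XX^{\mathrm T}$. The polar factor is locally Lipschitz, so $\|h_Y(X)\|_{2\to\infty}\lesssim\min_R\|XR-Y\|_{2\to\infty}$ when the right side is small.

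If $Y=Y'+w$ with $w\in S_{Y'}$, and $h\in S_Y$ satisfies $|h|+|w|=o(\sqrt n)$, then
$$h_{Y'}(Y+h)=h+w+O(|h||w|/\sqrt n).\tag{A.4}$$
This holds because $Y'^{\mathrm T}(Y+h)$ and $-w^{\mathrm T}h$ have the same skew part. The objects $s,H,B,D,W,h_Y$ are all equivariant under rotation of $Y$.

### A.2 The one-step estimator

The next lemma sharpens the linear expansion in Theorem 4 of Xie and Xu (2023), in Frobenius norm.

**Lemma 1.** *There is $\Gamma\ge1$ with $\mathbb E\Gamma^2\lesssim1$ such that, with probability $1-O(n^{-10})$, we have $\Gamma\lesssim\log n$ and, for some $R$, the error $\hat u=YR-X$ satisfies*
$$\|\hat u\|_{2\to\infty}=o(r_0),\quad|\hat u|\lesssim\sqrt m,\quad\hat u=B(X)^{-1}s(A,X)+O(\Gamma\sqrt n/a),\quad|s(A,Y)|\lesssim\Gamma\sqrt n.$$

**Proof.** In this proof $B,K,D,W$ are evaluated at $X$, and $A$ is suppressed. With the stated probability, $X$ is admissible, all degrees are $O(a)$, and (T1) holds. Put
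$$v^1=\rho_n^{-1}EX(X^{\mathrm T}X)^{-1},\qquad v^2=B^{-1}s(X).$$
Both have rows $\sum_jE_{ij}\zeta_{ij}$ with coefficients $|\zeta_{ij}|\lesssim1/a$ that depend only on $X$. Set $\Gamma=1$ if $X$ is inadmissible, and otherwise
$$\Gamma^2=1+\frac{\|X^{\mathrm T}EX\|_F^2}{n^2}+\frac1n\Big\{\sum_i\frac{\|D_i\|^4}{a^2}+\sum_{k=1}^2\Big(a^2\sum_i|v_i^k|^4+|Kv^k|^2\Big)\Big\}.$$
Given $X$, the entries of $X^{\mathrm T}EX$, $D_i$, $v_i^k$ and $(Kv^k)_i$ are sums of independent centered variables. Their variances are $O(n^2)$, $O(a)$, $O(1/a)$ and $O(1)$. Fourth moments and Bernstein's inequality give the claims about $\Gamma$.

*The ASE.* Rotate $\check X$ so that $u=\check X-X\in S_X$. Then $\|u\|_{2\to\infty}=o(r_0)$. The best rank-$d$ approximation property gives $\rho_n\|\check X\check X^{\mathrm T}-XX^{\mathrm T}\|_F\lesssim\sqrt a$, so $|u|\lesssim\sqrt m$ by (A.2). Expanding $A\check X=\rho_n\check X\check X^{\mathrm T}\check X$ gives
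$$uX^{\mathrm T}X+Xu^{\mathrm T}X=\rho_n^{-1}EX+O(n^{3/2}/a).$$
Multiplying by $X^{\mathrm T}$ gives a Lyapunov equation for the symmetric matrix $X^{\mathrm T}u$, whence $\|X^{\mathrm T}u\|_F\lesssim\Gamma n/a$. Substituting back yields $u=v^1+O(\Gamma\sqrt n/a)$.

*The score.* Suppose that $w=v^k+O(\Gamma\sqrt n/a)$, $|w|\lesssim\sqrt m$ and $\|w\|_{2\to\infty}=o(1)$. Since $|w_i|^4\lesssim|v^k_i|^4+|w_i-v^k_i|^2$, we have $\sum_i|w_i|^4\lesssim\Gamma^2n/a^2$. Taylor's formula gives $s(X+w)=s(X)+(D+W-B-K)w$, up to a remainder with rows of order $\sum_j(A_{ij}+\rho_n)(|w_i|^2+|w_j|^2)$. This remainder is $O(\Gamma\sqrt n)$. So are $Dw$ by Cauchy–Schwarz, $Ww$ by (A.1), and $Kw$ by the definition of $\Gamma$. Thus
$$s(X+w)=s(X)-Bw+O(\Gamma\sqrt n).\tag{A.5}$$

*The update.* We have $\hat u=u+B(\check X)^{-1}s(\check X)$. The bound $|s_i(\check X)-s_i(X)|\lesssim\sum_j(A_{ij}+\rho_n)(|u_i|+|u_j|)$ gives the first two claims, as $|s(X)|\lesssim\sqrt{na}$ and $\max_i|s_i(X)|\lesssim\sqrt{a\log n}$. By (A.5),
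$$\hat u=v^2+\{B(\check X)^{-1}B-\mathrm{Id}\}(v^2-u)+O(\Gamma\sqrt n/a).$$
The $i$th block in braces is $O(|u_i|+|u|/\sqrt n)$, so Cauchy–Schwarz gives the third claim. Applying (A.5) to $\hat u$ gives the fourth. Rounding, or including the terms $j=i$, is absorbed in these errors. ∎

From now on, matrices are evaluated at $(A,Y)$ unless stated otherwise. Let $\mathcal A$ be the set of graphs for which $Y$ is admissible, all degrees are $O(a)$, and
$$\|A-P(Y)\|\lesssim\sqrt a,\qquad\|D\|\lesssim ar,\qquad|s|\lesssim\sqrt n\log n,\qquad\mu_A(\|h_Y\|_{2\to\infty}>r_0)\le n^{-5},$$
with large fixed constants. By Lemma 1 and Markov's inequality, $\mathbb P(A\notin\mathcal A)=O(n^{-5})$ and $\mathbb E(|s|^2;\mathcal A)\lesssim n$. On $\mathcal A$, (A.1) gives
$$\|W\|\lesssim\sqrt a,\qquad\|\bar W\|_F^2+\|\bar D\|_F^2\lesssim m.\tag{A.6}$$

### A.3 The pair matrix

For any admissible configuration $Z$, let $\Lambda(Z)$ be the mean of $\operatorname{bdiag}\bar W(A,Z)_-$ when $A\sim\mathrm{RDPG}(Z)$. Then $\|\Lambda(Z)\|_F^2\lesssim m$. The map $M\mapsto M_-$ is 1-Lipschitz in Frobenius norm. Coupling two graphs edge by edge therefore gives
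$$\|\Lambda(Z)-\Lambda(Z')\|_F^2\lesssim m|Z-Z'|/\sqrt n.\tag{A.7}$$

**Lemma 2.** *There are sets $\mathcal A_1\subset\mathcal A$ with $\mathbb P(A\in\mathcal A_1)\to1$ on which, uniformly,*
$$\|\bar W\|_F^2=4\kappa m+o(m),\qquad\|\bar W_-\|_F^2=2\kappa m+o(m),$$
$$\|\operatorname{bdiag}\bar W_--\Lambda(Y)\|_F^2=o(m),\qquad\langle\Lambda(Y),\bar D\rangle=o(m).$$

**Proof.** It suffices to prove each statement in probability. Rotate $Y$ as in Lemma 1. Entrywise comparison gives $\|\bar W(A,Y)-\bar W(A,X)\|_F\lesssim r\sqrt m$. With (A.7), this lets us prove the first three statements at $X$. The first is the law of large numbers, since $B_i/a-G(x_i)\to0$ uniformly and $\mathbb E(E_{ij}^2\mid X)=P_{ij}(1-P_{ij})$.

Condition on $X$ and put $N=\sqrt a\,\bar W(A,X)$. Its blocks are $a^{-1/2}E_{ij}$ times bounded matrices. Expand a diagonal block of $N^k$ in closed walks from $i$. Only terms that use each of their edges at least twice have nonzero mean. A shape with $v$ vertices, $e\ge v-1$ edges and $l$ steps contributes $O(n^{v-1}\rho_n^ea^{-l/2})=O(a^{v-1-l/2})$.

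For odd $k$ we have $e\le(k-1)/2$, so $\mathbb E(N^k)_{ii}=O(a^{-1/2})$. For any $k$, the variance involves two walks that share an edge, with $l=2k$ and $v-1\le e\le k$. Equality $v-1=k$ would require a tree with every edge used exactly twice. This is impossible, because on a tree the shared edge is used at least four times. The entries of $(N^k)_{ii}$ therefore have variance $O(1/a)$.

Outside an event of probability $O(n^{-10})$ we have $\|N\|\lesssim1$, and always $\|N\|\lesssim n$. Approximating $x_-$ uniformly by polynomials shows that $\operatorname{bdiag}N_-$ is within $o_{\mathbb P}(\sqrt n)$ of its mean in Frobenius norm. Approximating $x|x|$ by odd polynomials gives $\|N_+\|_F^2-\|N_-\|_F^2=o_{\mathbb P}(n)$. These are the third and second statements.

Finally, Taylor's formula, (A.1) and Lemma 1 give
$$D(A,Y)=D(A,X)+\mathcal Lv^2+o_{\mathbb P}(\sqrt{na})$$
in Frobenius norm. Here $(\mathcal Lv)_i=-\rho_n\sum_{j\ne i}(v_i^{\mathrm T}x_j+x_i^{\mathrm T}v_j)\theta_{11}(x_i,x_j)$, so $\|\mathcal L\|\lesssim a$. Up to $o_{\mathbb P}(m)$, the quantity $\langle\Lambda(Y),\bar D\rangle$ is thus a centered linear form in $E$ with variance $O(m/a)$. ∎

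## Appendix B. Technical Lemmas for the Posterior

**Lemma 3.** *(i) For admissible $Y$ there is a smooth odd function $U$, depending only on $Y$, with $\|\nabla^2U\|\lesssim ar$ and $|\nabla_iU(h)|\lesssim a(|h_i|^2+|h|^2/n)$ everywhere, and with the following property. If $A$ has degrees $O(a)$ and $\|A-P(Y)\|\lesssim\sqrt a$, then*
$$\nabla\ell(Y+h)=s+(D+W-H)h+\nabla U(h)+O(\sqrt n\,ar^3)\qquad\text{for }\|h\|_{2\to\infty}\le2r.$$

*(ii) Let $\psi(X)$ have rows $\nabla\log f(x_i)$. There are functions $\xi(Y)$ and $\beta(X)$, with $\|\xi\|_{2\to\infty}\le\log n$ and $\mathbb E\beta\to0$, such that*
$$|\psi(X)R^{\mathrm T}-\xi(Y)|^2\le n\beta(X)\qquad\text{whenever }\|XR^{\mathrm T}-Y\|_{2\to\infty}\le2r.$$

**Proof.** (i) Let $\ell_0$ be the mean of $\ell$ under $\mathrm{RDPG}(Y)$. Then
$$\ell(Y+h)=\ell_0(Y+h)+\sum_{i<j}\{A_{ij}-P_{ij}(Y)\}\theta(y_i+h_i,y_j+h_j).$$
At $Y$, the function $\ell_0$ has gradient zero and Hessian $-H$. Each of its pair terms has derivatives $O(\rho_n)$. Let $U_3$ be its cubic Taylor term, and put $U(h)=U_3(\tau(h_1),\dots,\tau(h_n))$. Here $\tau$ is smooth and odd, equals the identity for $|x|\le2r$, and satisfies $|\tau(x)|\lesssim\min(|x|,r)$, $\|\nabla\tau\|\lesssim1$ and $\|\nabla^2\tau\|\lesssim1/r$. The bounds on $U$ follow from the chain rule.

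In the gradient of the residual sum, the terms quadratic in $h$ have norm $O(\sqrt{na}\,r^2)$ by (A.1). All higher terms are $O(ar^3)$ per row.

(ii) Approximate $\nabla\log f$ in $L^2(F)$ by a bounded Lipschitz function $\varphi$, applied row by row. Let $\mathcal G$ be the compact group of orthogonal maps that preserve $F$. By averaging over $\mathcal G$, we may assume that $\varphi$ commutes with it.

Let $\hat R=\hat R(Y)$ minimize the $\mathcal W_1$ distance between $F$ and the empirical law of the rows of $Y\hat R$. Put $\xi(Y)=\varphi(Y\hat R)\hat R^{\mathrm T}$. If $\omega$ is the $\mathcal W_1$ distance between $F$ and the empirical law of $X$, then $R^{\mathrm T}\hat R$ moves $F$ by at most $2\omega+4r$. Since $\omega\to0$ in probability, compactness shows that $R^{\mathrm T}\hat R$ is within $o_{\mathbb P}(1)$ of $\mathcal G$, uniformly in $(Y,R)$. Hence $\|\xi(Y)-\varphi(X)R^{\mathrm T}\|_{2\to\infty}$ is bounded and uniformly $o_{\mathbb P}(1)$. Now let $\varphi$ approach $\nabla\log f$ slowly enough. ∎

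For $A\in\mathcal A$ and symmetric $M$ with $\|M\|\lesssim ar$, define a probability measure on $S_Y$ by
$$\nu^M(dh)\propto\exp\big\{\langle s+\xi,h\rangle-\tfrac12\langle h,(H-D-M)h\rangle+U(h)\big\}\,dh.$$
Put $\nu=\nu^0$ and $Q_A=\nu^W$. We use the rounded $s$ and $D$ here, so that $\nu$ is determined by $T^*$. Rounding is negligible in every estimate below. All these measures satisfy (T2) with $\alpha\asymp a$.

**Lemma 4.** *Uniformly over $A\in\mathcal A$ and symmetric $M,M'$ with $\|M\|,\|M'\|\lesssim ar$,*
$$\log\mathbb E_{\nu^{M'}}e^{\langle h,Mh\rangle/2}=\tfrac12\operatorname{tr}\bar M+\tfrac12\langle\bar M,\bar D+\bar M'\rangle+\tfrac14\|\bar M\|_F^2+o(m).\tag{B.1}$$
*Moreover $|\mathbb E_{\nu^{M'}}h|\lesssim r\sqrt m$, and $|h|\lesssim\sqrt m$ outside an event of probability $e^{-n}$.*

**Proof.** The vector $z=H^{1/2}h$ has density proportional to $\exp\{-|z|^2/2+\langle z,Lz\rangle/2+g(z)\}$. Here $\|L\|\lesssim r$, the function $g$ is odd, $|\nabla g(0)|\lesssim r\sqrt n$ and $\|\nabla^2g\|\lesssim r$. For symmetric $N$, integration by parts gives
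$$\mathbb E\langle z,Nz\rangle=\operatorname{tr}N+\mathbb E\langle Lz+\nabla g(z),Nz\rangle.$$
Taking $N=\mathrm{Id}$ yields $\mathbb E|z|^2\lesssim n$. By (T2), the law of $z$ is then within $O(r\sqrt n)$ of the standard Gaussian in $\mathcal W_2$. This bounds the mean, and concentration bounds the tail.

The function $\langle Lz+\nabla g(z),Nz\rangle$ has gradient $O(r\|N\|(|z|+\sqrt n))$. Its standard Gaussian mean is $\operatorname{tr}(LN)$, because $\nabla g$ is even. Therefore
$$\mathbb E\langle z,Nz\rangle=\operatorname{tr}N+\operatorname{tr}(LN)+O(\|N\|r^2n).$$
Apply this under $\nu^{M'+\lambda M}$ and integrate over $\lambda\in[0,1]$. We obtain (B.1) with $H^\dagger$ in place of $B^{-1}$ and error $O(r^3n)=o(m)$. By (A.3), the replacement costs $O(r)$. ∎

In the dense regime, (B.1) applied to $\lambda M$ gives convergence of moment generating functions. If $\|\bar M\|_F$ is bounded, then $\langle h,Mh\rangle/2$ is, after centering, asymptotically normal with variance $\|\bar M\|_F^2/2$. Applied to a log-likelihood ratio, this gives
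$$\mathrm{TV}(\nu^M,\nu^{M'})=2\Phi\big(\|\bar M-\bar M'\|_F/\sqrt8\big)-1+o(1)\tag{B.2}$$
whenever $\|\bar M-\bar M'\|_F$ is bounded.

Let $\chi(h)=\min\{1,(2-\|h\|_{2\to\infty}/r)_+\}$, and let $\tilde\mu_A\propto\chi^2\mu_A$ in the coordinate $h_Y$.

**Lemma 5.** *Let $A$ be any graph and $Y$ any admissible configuration with $\int\chi^2d\mu_A\ge1/2$. Let $Q$ be a density on $S_Y$ satisfying (T2) with $\alpha\asymp a$. Then*
$$\begin{aligned}\mathrm{KL}(\tilde\mu_A\|Q)&\lesssim a^{-1}\mathbb E_{\tilde\mu_A}|\nabla\log(\tilde\mu_A/Q)|^2\\&\lesssim a^{-1}\sup_{\|h\|_{2\to\infty}\le2r}\big|\operatorname{pr}\{\nabla\ell(Y+h)+\xi(Y)\}-\nabla\log Q(h)\big|^2+m\,\mathbb E(\beta\mid A)+o(1).\end{aligned}\tag{B.3}$$
*For the one-step estimator $Y$ and $Q=Q_A$, the right side has mean $o(m)$ on $\mathcal A$.*

**Proof.** The first inequality is (T2). In the coordinates $X=(Y+h)R$, Lebesgue measure is $j(h)\,dh\,dR$, where $dR$ is Haar measure. The Jacobian $j$ is proportional to the determinant of $\Omega\mapsto S\Omega+\Omega S$ on skew matrices, with $S=Y^{\mathrm T}(Y+h)$. Thus $|\nabla\log j|\lesssim n^{-1/2}$ on the support of $\chi$. The density of $\tilde\mu_A$ is proportional to
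$$\chi(h)^2\,e^{\ell(Y+h)}\,j(h)\int f^{\otimes n}((Y+h)R)\,dR,$$
and its square root is in $H^1$ by (A1).

The logarithmic gradient of the last integral is $\mathbb E\{\operatorname{pr}(\psi(X)R^{\mathrm T})\mid h\}$. By Jensen's inequality and Lemma 3(ii), its mean squared distance from $\operatorname{pr}\xi$ is $O(n\,\mathbb E(\beta\mid A))$. The cutoff contributes $O(\int|\nabla\chi|^2d\mu_A)=O(r^{-2})=o(a)$. This proves (B.3). For $Q=Q_A$, Lemma 3(i) bounds its first term by $O(nar^6)=o(m)$. ∎

Introduce $J\in\{0,1\}$ with $\mathbb P(J=1\mid X,A)=\mathbf 1\{A\in\mathcal A\}\chi(h_Y(X))^2$. Then $\mathbb P(J=0)=O(n^{-5})$. Let $\tilde{\mathbb P}$ and $\tilde{\mathbb E}$ denote conditioning on $J=1$. Under $\tilde{\mathbb P}$ the posterior given $A$ is $\tilde\mu_A$, and the posterior given $T$ is $\tilde\mu_T=\tilde{\mathbb E}(\tilde\mu_A\mid T)$.

**Lemma 6.** *If an embedding $T$ determines $T^*$, then $\tilde{\mathbb E}\,\mathrm{KL}(\tilde\mu_T\|\nu)=o(m)$.*

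**Proof.** Put $Q_T=\tilde{\mathbb E}(Q_A\mid T)$. By (T4) with $g=\log(Q_T/\nu)$,
$$\mathrm{KL}(\tilde\mu_T\|\nu)\le2\,\mathrm{KL}(\tilde\mu_T\|Q_T)+\log\int Q_T^2/\nu.$$
The first term has mean $o(m)$ by convexity and Lemma 5. Let $A$ and $A'$ be independent draws from $\tilde{\mathbb P}(\cdot\mid T)$. They share $Y$ and $\nu$, so (B.1) gives
$$\int Q_T^2/\nu=e^{o(m)}\,\tilde{\mathbb E}\big(e^{\langle\bar W,\bar W'\rangle/2}\mid T\big).\tag{B.4}$$

Fix $A$, the value $t=T(A)$, and $\eta>0$. If $T(A')=t$, then
$$\langle\bar W,\bar W'\rangle=\sum_{i<j}\alpha_{ij}\{A'_{ij}-P_{ij}(Y)\},\qquad|\alpha_{ij}|\lesssim(A_{ij}+\rho_n)/a^2,$$
with coefficients determined by $A$. Draw $(X',A',J')$ from the unconditional model. On $\{T(A')=t,\ J'=1\}$, replacing $P(Y)$ by $P(X')$ changes the sum by $O(r)$.

Given $X'$, the modified sum has independent centered terms of size $O(a^{-2})$ and total variance $O(a^{-2})$. Bennett's inequality gives
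$$\mathbb P\{T(A')=t,\ J'=1,\ \langle\bar W,\bar W'\rangle>\eta m\}\le\exp\{-c_\eta\,na\log(em)\}.$$
Outside a set of values $t$ of total probability at most $e^{-n}$, we have $\tilde{\mathbb P}(T=t)\ge e^{-n}/|\operatorname{range}T|$. By Definition 1 this is $\exp\{-o(na\log(em))\}$. For such $t$, the conditional probability that $\langle\bar W,\bar W'\rangle>\eta m$ is at most $e^{-c_\eta na/2}$.

The inner product is always $O(m)$ by (A.6), and $m=o(na)$. The logarithm of (B.4) therefore has mean at most $\eta m+o(m)$. Let $\eta\downarrow0$. ∎

## Appendix C. Proofs of Theorems 1 and 3

**Proof of Theorem 1.** We have $\operatorname{Loss}(T)=I(XX^{\mathrm T};A\mid T)$. Conditioning on $J$ changes this by at most the entropy of $J$, and the event $J=0$ contributes at most $n^2\,\mathbb P(J=0)$. Hence, if $T$ determines $Y$,
$$\operatorname{Loss}(T)=\tilde{\mathbb E}\,\mathrm{KL}(\tilde\mu_A\|\tilde\mu_T)+o(1).\tag{C.1}$$
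Suppose that $T$ is an embedding that determines $T^*$. The expectation in (C.1) equals
$$\tilde{\mathbb E}\,\mathrm{KL}(\tilde\mu_A\|\nu)-\tilde{\mathbb E}\,\mathrm{KL}(\tilde\mu_T\|\nu),$$
and the second term is $o(m)$ by Lemma 6.

For the first term, put $L=\log(Q_A/\nu)$, so that $\mathrm{KL}(\tilde\mu_A\|\nu)=\mathrm{KL}(\tilde\mu_A\|Q_A)+\mathbb E_{\tilde\mu_A}L$. By (B.1), for each fixed real $\lambda$,
$$\log\mathbb E_{Q_A}e^{\lambda L}=\tfrac14(\lambda+\lambda^2)\|\bar W\|_F^2+o(m).$$
Applying (T4) to $\pm\lambda L$ with $\lambda>0$ gives
$$\big|\mathbb E_{\tilde\mu_A}L-\tfrac14\|\bar W\|_F^2\big|\le\lambda^{-1}\{\mathrm{KL}(\tilde\mu_A\|Q_A)+o(m)\}+O(\lambda m).$$
Use Lemmas 2 and 5 and (A.6), and let $\lambda\downarrow0$. We obtain $\operatorname{Loss}(T)=\kappa m+o(m)$, which includes part 2. For any embedding $T$, the pair $(T,T^*)$ is an embedding with no larger loss. This proves part 1.

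For part 3, let $\gamma_Y=\mathrm N(0,H^\dagger)$ on $S_Y$, and put
$$g=\nabla\log(Q_A/\gamma_Y)=\operatorname{pr}\{s+\xi+(D+W)h+\nabla U(h)\}.$$
By (A.6) and Lemma 3, $\mathbb E_{\gamma_Y}|g|^2\lesssim|s|^2+|\xi|^2+n$, which has $\tilde{\mathbb E}$-mean $O(n)$. Let $\mathcal I=\mathbb E_{\tilde\mu_A}|\nabla\log(\tilde\mu_A/\gamma_Y)|^2$, which is finite. The function $g$ is $O(ar)$-Lipschitz, and $\mathcal W_2^2(\tilde\mu_A,\gamma_Y)\lesssim\mathcal I/a^2$ by (T2). Hence
$$\mathcal I\lesssim\mathbb E_{\tilde\mu_A}|\nabla\log(\tilde\mu_A/Q_A)|^2+\mathbb E_{\gamma_Y}|g|^2+r^2\mathcal I.$$
Absorbing the last term and using Lemma 5 gives $\tilde{\mathbb E}\mathcal I\lesssim n$. By (T2), applied once to $\gamma_Y$ and once to $Q_A$,
$$\tilde{\mathbb E}\,\mathrm{KL}(\tilde\mu_A\|\gamma_Y)\lesssim m,\qquad\tilde{\mathbb E}\,\mathrm{KL}(\gamma_Y\|Q_A)\lesssim m.\tag{C.2}$$
Since $\gamma_Y$ depends only on $Y$, the first quantity dominates the expectation in (C.1) for $T=Y$. ∎

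**Proof of Theorem 3.** Draw $A$ from $\tilde{\mathbb P}$. Define four laws of $(A,h)$ by drawing $h$ from $\tilde\mu_A$, $Q_A$, $\gamma_Y$ and $\tilde\mu_Y$, respectively.

The first two are $o(1)$ apart in total variation, by Lemma 5 and Pinsker's inequality. By (C.2) and convexity, the third has bounded relative entropy with respect to the second, and the fourth with respect to the third. By (T4), events of vanishing probability under the first law have vanishing probability under the fourth.

The loss of the Bayes action for $A$ tends to zero in probability under the first law, and therefore under the fourth. Under the fourth, $A$ is a fresh draw from $\tilde{\mathbb P}(\cdot\mid Y)$, conditionally independent of the truth. Drawing such a graph and taking its Bayes action is thus a rule based on $Y$ with vanishing risk. ∎

## Appendix D. Proof of Theorem 2

### D.1 The lower bounds

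Here $\kappa>0$. We may assume that $T$ determines $T^*$. Call an event *negligible* if its probability is at most $e^{-\omega_nm}$ for some $\omega_n\to\infty$, uniformly in the graphs involved.

The actions of our task are the graphs $A'\in\mathcal A_1$. Primes mark quantities computed from $A'$. Put
$$M=B'^{1/2}\bar W'_-B'^{1/2},\qquad q(h)=\tfrac12\{\langle h,Mh\rangle-\operatorname{tr}\bar W'_-\}.$$
Then $M\succeq0$ and $\|M\|\lesssim\sqrt a$. Let $\mathcal C(A')$ be the set of $XX^{\mathrm T}$ whose coordinate $h'=h_{Y'}(X)$ satisfies
$$\langle h',B'h'\rangle\le nd+na^{-1/4},\qquad q(h')\le-\kappa m/2.\tag{D.1}$$
The loss is 0 on $\mathcal C(A')$ and 1 elsewhere. The task does not depend on $T$.

*With the graph.* Choose $A'=A$. By (B.1) for $rB'$ and Chernoff's bound, the first condition in (D.1) fails with $Q_A$-probability at most $\exp\{-rna^{-1/4}/2+O(r^2n)\}$. This is negligible.

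By Lemma 2 and (A.6), $\langle\bar W'_-,\bar D'\rangle=o(m)$ and $\langle\bar W'_-,\bar W'\rangle=-2\kappa m+o(m)$. Hence
$$\log\mathbb E_{Q_A}e^{\lambda q}=(-\lambda+\lambda^2/2)\kappa m+o(m).$$
It follows that $Q_A\{\mathcal C(A)^c\}\le p_n$, where
$$p_n=\Phi(-\sqrt\kappa/2)+o(1)\ \ \text{(dense)},\qquad p_n=e^{-\kappa m/8+o(m)}\ \ \text{(sparse)}.\tag{D.2}$$

*With the embedding.* We claim that $\nu\{\mathcal C(A')\}$ also satisfies a bound of the form (D.2), uniformly over $A,A'\in\mathcal A_1$. Here $\nu$ is built from $A$.

Let $h\sim\nu$. Outside a negligible event, $|h|\lesssim\sqrt m$. The first condition in (D.1) is then impossible unless a rotation of $Y'$ lies within $O(\sqrt m)$ of $Y$. Rotating $Y'$ does not change $\mathcal C(A')$, so we may assume that $w=Y-Y'\in S_{Y'}$ and $|w|\lesssim\sqrt m$. By (A.4),
$$\langle h',B'h'\rangle=\langle h,B'h\rangle+2\langle B'w,h\rangle+\langle w,B'w\rangle+O(n/\sqrt a).$$
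The blocks of $B^{-1/2}B'^{1/2}-\mathrm{Id}$ are $O(|w_i|+|w|/\sqrt n)$, so $\operatorname{tr}(B'B^{-1})=nd+O(n/\sqrt a)$. By (B.1) for $-rB'$, the first term is at least $nd-na^{-1/4}/4$ outside a negligible event. The second has mean $O(rn)$ and variance proxy $O(n)$. Consequently $\mathcal C(A')$ is negligible if $\langle w,B'w\rangle\ge2na^{-1/4}$.

We may now assume that $|w|\lesssim a^{-1/8}\sqrt m$. Then (A.4) gives $q(h')=q(h+w)+o(m)$. Put $\zeta=Mw/\langle w,Mw\rangle^{1/2}$, or $\zeta=0$ if $Mw=0$. Completing the square gives
$$q(h+w)\ge q(h)-\tfrac12\langle\zeta,h\rangle^2.$$
Since $|\zeta|^2\le\|M\|\lesssim\sqrt a$, the variable $\langle\zeta,h\rangle$ has squared mean $O(\sqrt a\,r^2m)$ and variance proxy $O(a^{-1/2})$. Its square is at most $a^{-1/4}m$ outside a negligible event. Thus $q(h')\ge q(h)-o(m)$ outside such an event.

With $\bar M=B^{-1/2}MB^{-1/2}$, we have $\|\bar M-\bar W'_-\|_F\lesssim|w|/\sqrt a$. Hence $\operatorname{tr}\bar M-\operatorname{tr}\bar W'_-=O(\sqrt m\,|w|)=o(m)$. By Lemma 2, (A.6) and (A.7),
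$$\langle\bar M,\bar D\rangle=\langle\Lambda(Y'),\bar D\rangle+o(m)=\langle\Lambda(Y),\bar D\rangle+o(m)=o(m).$$
Now (B.1) gives $\log\mathbb E_\nu e^{\lambda q(h)}=\lambda^2\kappa m/2+o(m)$, which proves the claim.

*Conclusion.* Lemmas 5 and 6 transfer the two bounds to $\tilde\mu_A$ and $\tilde\mu_T$. In the dense regime, Pinsker's inequality gives
$$\operatorname{Risk}(A)\le\Phi(-\sqrt\kappa/2)+o(1),\qquad\operatorname{Risk}(T)\ge\Phi(\sqrt\kappa/2)-o(1).$$
In the sparse regime $m\to\infty$, and (T4) gives $\operatorname{Risk}(A)\to0$ and $\operatorname{Risk}(T)\to1$. ∎

### D.2 The upper bound in the dense regime

Now $a=n$, $m=1$ and $r=n^{-0.49}$. We couple two graphs $A$ and $A^+$ so that the posterior given $T^*(A^+)$ is approximately a random translate of the law $\nu$ built from $A$. Put
$$\sigma=n^{-1/8},\qquad\sigma'=n^{-1/16},\qquad\lambda=n^{-2/3}.$$

**Step 1: the coupling.** Draw $X$ from the model. Put $X^\circ=X+\sigma Z$, where the rows of $Z$ are i.i.d. from a compactly supported density with finite Fisher information. Draw $A^\circ\sim\mathrm{RDPG}(X^\circ)$ and put $E^\circ=A^\circ-P(X^\circ)$. Using matrices evaluated at $(A^\circ,X^\circ)$, draw
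$$v\sim\mathrm N(0,\Sigma),\qquad\Sigma=(B^\circ)^{-1/2}\,\bar W^\circ_+\,(B^\circ)^{-1/2}.$$
We set $\Sigma=0$ unless $X^\circ$ is admissible and $\|E^\circ\|\lesssim\sqrt n$. Thus $\|\Sigma\|\lesssim n^{-3/2}$. We discard the event $\|v\|_{2\to\infty}>n^{-0.7}$, which has probability $o(1)$.

Given all of this, draw $A$ with independent edges of means $P(X)+(1-\sigma')E^\circ$. Put $N=P(X+v)-P(X)$. Obtain $A^+$ by replacing each entry of $A$, independently with probability $\lambda$, by a fresh Bernoulli variable of mean $P_{ij}(X)+N_{ij}/\lambda$. All these means lie in $[0,1]$ for large $n$, since $\sigma\ll\sigma'$ and $n^{-0.7}\ll\lambda$.

Averaging over $A^\circ$ shows that $(X,A)$ has exactly the model law. We claim that $(X+v,A^+)$ has the model law up to $o(1)$ in total variation.

Given $(X^\circ,A^\circ,v)$, the rows of $X$ are independent, with densities that depend only on $x_i^\circ$. Their Fisher informations have mean $O(\sigma^{-2})$. For any density $p$ with $\sqrt p\in H^1$,
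$$\int\big\{\sqrt{p(x-v_i)}-\sqrt{p(x)}\big\}^2dx\le|v_i|^2\int|\nabla\sqrt p|^2.$$
The squared Hellinger distance between the laws of $(X^\circ,A^\circ,X+v)$ and $(X^\circ,A^\circ,X)$ is therefore $O(n\cdot n^{-3/2}\sigma^{-2})=o(1)$.

After integrating out $A$, the edges of $A^+$ are independent with means $P(X+v)+(1-\lambda)(1-\sigma')E^\circ$. These depend only on the first triple. Replacing it by the second and averaging over $A^\circ$ proves the claim.

**Step 2: the translation.** Let $\mathcal F$ be generated by $(X,X^\circ,A^\circ,A)$. Unmarked quantities are computed from $A$. Rotate $X$, $X^\circ$ and $v$ by a common $\mathcal F$-measurable matrix so that $\|Y-X\|_{2\to\infty}\le r_0$, which is possible with probability tending to one. Given $\mathcal F$, we still have $v\sim\mathrm N(0,\Sigma)$, with $\Sigma$ rotated accordingly. Define
$$\Delta=H^\dagger\{s(A^+,Y)-s(A,Y)\}=H^\dagger\mathcal S(A^+-A),\qquad\mathcal S(M)_i=\sum_{j\neq i}M_{ij}\theta_1(y_i,y_j).$$

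Given $(\mathcal F,v)$, the entries of $A^+-A$ are independent, with means $N-\lambda E$ and variances at most $\lambda$. We have $\mathcal S(vY^{\mathrm T}+Yv^{\mathrm T})=Hv$ and $|v|=O_{\mathbb P}(n^{-1/4})$. Hence
$$|\mathcal S(N)-Hv|\lesssim\sqrt n\,|v|(\sqrt n\,r+|v|)=o_{\mathbb P}(\sqrt n).$$
Also $|\mathcal S(\lambda E)|=O_{\mathbb P}(\lambda n)=o_{\mathbb P}(\sqrt n)$ by (A.1). Therefore
$$H^{1/2}\Delta=H^{1/2}v+e+o_{\mathbb P}(1),\qquad e=\sum_{i<j}\varepsilon_{ij}b_{ij}.\tag{D.3}$$
Given $(\mathcal F,v)$, the $\varepsilon_{ij}$ are independent, bounded and centered, with variances at most $\lambda$. The vectors $b_{ij}$ are fixed, with $|b_{ij}|\lesssim n^{-1/2}$ and $\sum\langle b_{ij},y\rangle^2\lesssim|y|^2$. In particular $|e|^2=O_{\mathbb P}(n^{1/3})$ and $|\Delta|=O_{\mathbb P}(n^{-1/4})$.

**Step 3: translating the posterior.** Write $\mathsf T_\Delta$ for translation by $\Delta$ in $S_Y$. Laws in different coordinates are compared as laws of $XX^{\mathrm T}$. By Lemma 4, we may restrict them to $|h|\lesssim1$, where the coordinates are injective.

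With probability tending to one, each row of $A^+-A$ has $O(n\lambda)$ nonzero entries. Then Lemma 3(i) applies to $(A^+,Y)$, and replacing $A$ by $A^+$ changes $D+W$ by $O(n\lambda)$ in spectral norm. By Step 1 and Lemma 1, $\mu_{A^+}$ is concentrated where $\|h_Y\|_{2\to\infty}\lesssim r_0$.

Apply (B.3) to $A^+$, $Y$ and $Q=\mathsf T_\Delta Q_A$. The constant terms in the gradients cancel by the definition of $\Delta$. What remains is
$$O\big(n^{3/2}r^3+n\lambda\cdot r\sqrt n+nr|\Delta|\big)=o_{\mathbb P}(\sqrt n).$$
Together with Lemma 5 for $A^+$ in its own coordinates, this gives
$$\mathrm{TV}(Q_{A^+},\mathsf T_\Delta Q_A)=o_{\mathbb P}(1).\tag{D.4}$$

**Step 4: removing the tilts.** Let $Y^+$, $W^+$ and $\nu^+$ be computed from $A^+$, and rotate them so that $w=Y^+-Y\in S_Y$. Lemma 3(i) at $h=w$ gives
$$s(A^+,Y^+)=s(A,Y)+H(\Delta-w)+O(nr|w|+\sqrt n).$$
Both scores are $O(\sqrt n\log n)$, so $|w|=O_{\mathbb P}(n^{-1/4})$. Also $\|W^+-W\|_F=o_{\mathbb P}(n)$.

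Let $k\sim Q_A$. By (A.4), the point $Y+k+\Delta$ has coordinate $h^+=k+\Delta-w+O_{\mathbb P}(n^{-3/4})$ at $Y^+$. Consequently
$$\langle h^+,W^+h^+\rangle-\langle k,Wk\rangle=\langle k,(W^+-W)k\rangle+2\langle W^+(\Delta-w),k\rangle+\text{const}+o_{\mathbb P}(1),$$
where the constant does not depend on $k$. The first term has vanishing fluctuations by (B.1), and the second by (T2).

Thus the densities $d\nu^+/dQ_{A^+}$ and $d\mathsf T_\Delta\nu/d\mathsf T_\Delta Q_A$ agree in probability up to a constant factor. Both have bounded second moments by (B.1). By (D.4) and Cauchy–Schwarz, there is a set of probability $1-o_{\mathbb P}(1)$ under both $\nu^+$ and $\mathsf T_\Delta\nu$ on which their density ratio is a constant times $1+o_{\mathbb P}(1)$. That constant must tend to 1, so
$$\mathrm{TV}(\nu^+,\mathsf T_\Delta\nu)=o_{\mathbb P}(1).\tag{D.5}$$

**Step 5: averaging the translation.** Work in the coordinate $z=H^{1/2}h$. Let $e^{-V}$ be the density of $\nu$, and let $\Psi$ be its map from (T3), with $\eta\lesssim r$. Fix a vector $u$.

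Relative to $\nu$, the translate by $u$ has log-density $V(z)-V(z-u)$. The image of $\mathrm N(u,\mathrm{Id})$ under $\Psi$ has log-density $\langle u,\Psi^{-1}(z)\rangle-|u|^2/2$. Both gradients equal $u+O(r|u|)$. By (T2), the two laws are $O(r|u|)$ apart in total variation. For $u=H^{1/2}\Delta$ this is $o_{\mathbb P}(1)$, so we may average on the Gaussian side.

The term $e$ in (D.3) has no effect. Condition it on $|e|^2\le\sqrt n$, an event of probability $1-o(1)$. The $\chi^2$ divergence of the mixture of $\mathrm N(e,\mathrm{Id})$ from $\mathrm N(0,\mathrm{Id})$ is $\mathbb E\exp\langle e,e'\rangle-1$, where $e'$ is an independent copy. This is $o(1)$, because before conditioning
$$\mathbb E\exp\langle e,y\rangle\le\exp(C\lambda|y|^2)\le\exp(Cn^{-1/6})\qquad\text{for }|y|^2\le\sqrt n.$$
Averaging over $v$ then gives the image under $\Psi$ of $\mathrm N(0,\mathrm{Id}+\tilde\Sigma)$, where $\tilde\Sigma=H^{1/2}\Sigma H^{1/2}$ has norm $O(r)$.

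Relative to $\nu$, this image has log-density $\frac12\langle y,\{\mathrm{Id}-(\mathrm{Id}+\tilde\Sigma)^{-1}\}y\rangle+\text{const}$, with $y=\Psi^{-1}(z)$. Its gradient differs from $\tilde\Sigma z$ by $O(r^2|y|+r|\Psi(y)-y|)$. The map $\Psi-\mathrm{id}$ is $O(r)$-Lipschitz, and its standard Gaussian mean is $O(r\sqrt n)$ by Lemma 4. The mean squared difference is therefore $O(r^4n)=o(1)$. By (T2) and (D.5),
$$\mathrm{TV}\big(\mathbb E(\nu^+\mid\mathcal F),\ \nu^M\big)=o_{\mathbb P}(1),\qquad M=H\Sigma H.$$

By (A.3), $\|\bar M-\bar W^\circ_+\|_F=o_{\mathbb P}(1)$. The graphs $A$ and $A^\circ$ differ in a fraction $O_{\mathbb P}(\sigma')$ of their entries, so $\|\bar W^\circ-\bar W\|_F=o_{\mathbb P}(1)$. Hence $\bar M-\bar W=\bar W_-+o_{\mathbb P}(1)$ in Frobenius norm. Lemmas 2 and 5 and (B.2) now give
$$\mathrm{TV}\big(\mathbb E(\nu^+\mid\mathcal F),\ \mu_A\big)=2\Phi(\sqrt\kappa/2)-1+o_{\mathbb P}(1).\tag{D.6}$$

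**Step 6: the decision rule.** In the coupling, draw $P^*$ from $\nu^+$, viewed as a law of $XX^{\mathrm T}$. Given $T^*(A^+)$, the variables $P^*$ and $A$ are independent.

By Step 1 and Lemma 6, $(T^*(A^+),P^*)$ has the model law of $(T^*,XX^{\mathrm T})$ up to $o(1)$. By (D.6), $(A,P^*)$ has the model law of $(A,XX^{\mathrm T})$ up to $2\Phi(\sqrt\kappa/2)-1+o(1)$.

Given any task and the observation $T^*=t$, draw a graph from the conditional law of $A$ given $T^*(A^+)=t$, and take its Bayes action. The risk of this rule is at most $\operatorname{Risk}(A)+2\Phi(\sqrt\kappa/2)-1+o(1)$, uniformly over tasks. Together with Section D.1, this proves Theorem 2. ∎
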